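\documentclass{article}
\usepackage[a4paper, left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amsmath, amssymb, mathtools, amsthm, enumitem, hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\overset{\mathbb{P}}{\to}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{How much may be unblinded? Exact adaptive designs for clinical trials with multiple time-to-event outcomes beyond Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a survival trial, interim data on patients who remain at risk predict later events, so design changes based on them can inflate the type I error. The usual remedies discard events, are conservative, or assume a model for the course of disease. We show that it suffices to release the unblinded interim statistics with an asymptotically negligible amount of noise. We consider simple randomisation, the null hypothesis that treatment has no effect on the recorded data, and a committee that sees all blinded data but learns about the allocation of patients at risk only through such reports. We construct stagewise $p$-values that are exactly independent and uniform for every sample size $n$, disease process and adaptation rule. For identically distributed, independent patients, a finite menu of designs and reports of $o(n)$ statistics, they agree asymptotically with those of the Markov procedure of Danzer et al.\ when its model holds, also under local alternatives.\\
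We then determine, in a benchmark model for the second stage, how much can be unblinded by any method. A family of standardised linear treatment comparisons can be released with vanishing error and without loss of local power if and only if it is uniformly close to a space of dimension $o(n)$. If the allocation itself is released, no test that is valid uniformly over disease processes gains local power from the further follow-up of these patients.
\end{abstract}

\textbf{Keywords:} adaptive design, log-rank test, multi-state model, randomisation test, unblinding

\section{Introduction}
Adaptive log-rank tests \cite{Schaefer, Wassmer} allow a trial to be redesigned in the light of interim results on its primary endpoint. Bauer and Posch \cite{Bauer} observed that they can lose their level when other data on patients still at risk are consulted. An imbalance in progressions, for instance, announces an imbalance in deaths. Patient-wise separation \cite{Jenkins, Irle, Joergens} restores the level but leaves some events unused, and worst-case critical values \cite{Magirr} are conservative. A nonparametric solution is available for categorical surrogates \cite{Brueckner}.\\
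Danzer, Faldum, Simon, Hero and Schmidt \cite{Danzer} met the same obstacle when seeking an adaptive version of the multivariate log-rank tests of \cite{Wei, Lin}. They embed the endpoints in a multi-state model and stratify each comparison by the current state. This gives an asymptotically valid adaptive test for the joint distribution, provided that the process is Markovian. Marginal hypotheses are treated in \cite{Schmidt}, again in a Markov model. The assumption is strong: given the current state, neither the time of progression nor anything else seen at the interim analysis may be prognostic.\\
We ask what can be achieved by controlling the interim report instead of modelling the disease. How much may a committee learn about the treatment comparison if the test is to be exact for every disease process and lose no power? Under simple randomisation and the hypothesis of no treatment effect on the recorded data, we obtain the following answers.
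\begin{enumerate}
\item If the committee receives the blinded patient data and noisy unblinded linear statistics, there are exactly independent and uniform stagewise $p$-values under any adaptation rule (Theorem \ref{thm:exact}). For a fixed number of statistics and Monte Carlo draws, they are computed in time linear in $n$.
\item The noise may tend to zero while $o(n)$ statistics are reported. For independent, identically distributed (i.i.d.) patients and a finite menu of designs, the procedure then has the same local asymptotic power as that of \cite{Danzer} in Markov models. For general processes and sufficiently rich reports, it corrects the statistics of \cite{Wei, Lin} as if the true prognosis of each patient were known (Theorem \ref{thm:asymptotic}, Corollary \ref{cor:multistate}).
\item In a benchmark model for the second stage, an arbitrary report costs no power if and only if two randomisation lists drawn independently given the report are asymptotically orthogonal (Theorem \ref{thm:lossless}). This yields a characterisation of the families of linear statistics that can be unblinded (Theorem \ref{thm:dimension}) and, when no patient has high leverage, the price per statistic with its sharp constant (Theorem \ref{thm:price}).
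\end{enumerate}
Several ingredients are known. Randomisation tests remain valid after blinded adaptations \cite{Posch}. The closest work on unblinded adaptations is \cite{Freidling}, where a randomisation test is conditioned on the statistic used for selection. There each unit belongs to one stage, whereas our concern is follow-up that continues across analyses. Adding noise to preserve information for later inference is the idea of \cite{Tian, Leiner}, and the release of randomly relabelled treatments was proposed in \cite{Semi}. Exact tests from Markov chains are due to \cite{Besag}; they are combined with perturbed statistics in \cite{Barber}, and Gibbs sampling given noisy summaries is studied in \cite{Ju}. Our contributions are the multi-stage construction, the proof that one sweep per list suffices for full efficiency, and the matching converse.\\
Section \ref{sec:example} explains the method for progression-free survival (PFS) and overall survival (OS). Sections \ref{sec:framework} to \ref{sec:designs} give the general framework, the $p$-values and the designs. Section \ref{sec:limits} treats the limits of unblinding and is followed by a discussion. Formal statements and proofs are collected in the Appendix.

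\section{Main example: PFS \& OS}\label{sec:example}
Consider an illness-death process with states $0$ (initial), $1$ (progression) and $2$ (death). PFS and OS are the hitting times of $E=\{1,2\}$ and $E=\{2\}$. We write $t$ for calendar time and $s$ for time since entry. Let $Y_i^{j\to E}(t,s)$ indicate that, according to the data at $t$, patient $i$ is under observation in state $j$ just before $s$ and has not yet entered $E$. Let $N_i^{j\to E}(t,s)$ indicate an observed first entry into $E$, made from $j$, by time $s$. Omitting $i$ denotes the sum over patients. Define
\begin{equation}\label{eq:residual}
\hat M_i^E(t)\coloneqq\sum_{j\notin E}\left(N_i^{j\to E}(t,t)-\int_0^t\frac{Y_i^{j\to E}(t,s)}{Y^{j\to E}(t,s)}\,N^{j\to E}(t,ds)\right).
\end{equation}
With treatment indicators $Z_i$, the statistic of \cite{Danzer} equals $U^E(t)=n^{-1/2}\sum_iZ_i\hat M_i^E(t)$. Pooling all $j\notin E$ into one stratum gives the ordinary log-rank statistic. In both cases the residuals sum to zero and are computed from blinded data. The statistics are therefore linear in the randomisation list, which we code as $\eps_i=2Z_i-1$ for equal allocation.\\
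At the interim analysis at $t_1$, the committee receives all patient records without treatment labels. It may request $L$ standardised linear statistics, among them those for PFS and OS. Each is released with independent $\mathcal N(0,\tau^2)$ noise. After division by $\tau$, the report has the form $W=A\eps+\xi$, with $\xi$ standard normal and squared Frobenius norm $\|A\|_F^2=L/\tau^2$. The committee then changes the design as it sees fit.\\
Under the null hypothesis, the list given the report has a law proportional to $\exp(-|W-Ae|^2/2)$. If $a_i$ is the $i$th column of $A$, the log-odds of $e_i=1$ given the other labels are
\begin{equation*}
2a_i^T\Big(W-\sum_{j\ne i}a_je_j\Big).
\end{equation*}
A \emph{forward sweep} redraws the labels $1,\dots,n$ in turn with these odds. A \emph{backward sweep} uses the opposite order. The independent statistician proceeds as follows.
\begin{enumerate}
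\item One forward sweep from the true list produces a stand-in list.
\item The first $p$-value ranks the interim statistic of the stand-in list among those of fresh randomisation lists.
\item Independent backward sweeps from the stand-in list produce reference lists. The second $p$-value ranks the increment from $t_1$ to $t_2$ of the true list among those of the reference lists.
\end{enumerate}
These two $p$-values are exactly independent and uniform. If $L/\tau^2$ is small compared with $n$, a typical draw in a sweep is almost a fair coin toss. The small biases nevertheless steer the reported statistics back to their values. A reference list thus shares the reported prognostic imbalance of the true list and is otherwise new.

\section{General framework}\label{sec:framework}
Let $n$ be the maximal number of patients. The indicators $Z_i$ are generated in advance, independently and with $\Prob[Z_i=1]=\pi\in(0,1)$. Put
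\begin{equation*}
\gamma\coloneqq\frac1{\pi(1-\pi)},\qquad \eps_i\coloneqq\sqrt\gamma\,(Z_i-\pi).
\end{equation*}
Then $\eps_i$ has mean $0$, variance $1$ and two values $e^+>e^-$ with $e^+-e^-=\sqrt\gamma$. The law of $\eps$ is denoted by $\nu_0$.\\
Patient $i$ has an entry time $R_i$, a dropout time $\tilde C_i$, a disease process $X_i$ and possibly further recorded variables. The endpoints are the hitting times of sets of states $E_1,\dots,E_d$. We test
\begin{equation}\label{eq:null}
H_0\colon\ \text{the complete blinded patient records are independent of }\eps.
\end{equation}
If only $(R_i,\tilde C_i,X_i)$ is recorded, with i.i.d.\ patients and independent entry and dropout, this is the hypothesis of \cite{Danzer} that $X$ has the same law in both groups. For exactness, we need neither independent patients nor a stable population.\\
Let $\G_0$ be a $\sigma$-algebra independent of $\eps$. Under $H_0$ it contains all blinded records, including their future, and any private randomness of the committee. Stage $r\in\{1,\dots,m\}$ is described as follows.
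\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The stage statistic is $T_r(\eps)$, where $T_r(e)\coloneqq n^{-1/2}\sum_ie_iv_{r,i}$ with $\G_{r-1}$-measurable scores $v_{r,i}\in\mathbb R^d$.
\item\label{F2} The labels $\eps_{I_r}$ of a $\G_{r-1}$-measurable set $I_r\supseteq I_{r-1}$ of patients are released, where $I_0=\emptyset$. This set may be empty or consist, for example, of the deceased.
\item\label{F3} The vector $W_r=A_r\eps+\xi_r$ is released. The matrix $A_r$ is determined by $\G_{r-1}$ and $\eps_{I_r}$, and $\xi_r$ is standard normal and independent of $\G_0,\eps,\xi_1,\dots,\xi_{r-1}$. We set $\G_r\coloneqq\G_{r-1}\vee\sigma(\eps_{I_r},W_r)$.
\end{enumerate}
Since $\G_0$ contains the future blinded data, this covers arbitrary changes of accrual, follow-up, analysis dates, subgroups, endpoints and weights that are based on blinded data and earlier reports. The rule behind them need not be known. The increments of the statistics of Section \ref{sec:example} correspond to
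\begin{equation}\label{eq:scores}
v_{r,i}=\gamma^{-1/2}\big(\hat M_i^{E_c}(t_r)-\hat M_i^{E_c}(t_{r-1})\big)_{c=1,\dots,d}.
\end{equation}
Applying Bayes' formula stage by stage shows that the law of $\eps$ given $\G_r$ is
\begin{equation}\label{eq:posterior}
\nu_r(e)\propto\nu_0(e)\,\mathbf 1\{e_{I_r}=\eps_{I_r}\}\exp\Big(-\frac12\sum_{q\le r}|W_q-A_qe|^2\Big).
\end{equation}
No feature of the disease process has to be known to evaluate it.\\
The framework also covers a hypothesis on PFS alone. Suppose that patients are i.i.d.\ and that the record up to and including the PFS time has the same law in both groups. We can represent the data by this common part and one continuation for each treatment, all placed in $\G_0$. Let $I_r$ be the set of patients with an observed PFS event, and let each analysis date be fixed at the preceding analysis. Then \ref{F1}--\ref{F3} hold for the PFS log-rank scores, whatever the treatment effect after progression.

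\section{Construction of the stagewise $p$-values and their asymptotics}\label{sec:construction}
A forward sweep for $\nu_q$ visits the patients outside $I_q$ in increasing order. It redraws each label from its $\nu_q$-conditional law given the current values of all other labels. A backward sweep visits them in decreasing order. If the vectors $W_s-A_se$ are updated along the way, the cost of a sweep is proportional to $n$ plus the number of entries of $A_1,\dots,A_q$.\\
Fix an integer $J\ge1$ and a measurable function $g\colon\mathbb R^d\to\mathbb R$. The choice $g(x)=|x|^2$ corresponds to \cite{Wei, Danzer}, and a linear $g$ gives a one-sided test. At analysis $r$, put $\eps^{[r]}\coloneqq\eps$ and carry out the following steps for $q=r,r-1,\dots,1$, each with fresh random numbers.
\begin{enumerate}
\item Obtain the stand-in list $\eps^{[q-1]}$ from $\eps^{[q]}$ by a forward sweep for $\nu_{q-1}$.
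\item Obtain $\eps^1,\dots,\eps^J$ from $\eps^{[q-1]}$ by independent backward sweeps for $\nu_{q-1}$. Put $\eps^0\coloneqq\eps^{[q]}$.
\item Let $\bar T$ and $\hat\Sigma$ be the empirical mean and covariance matrix of $T^b\coloneqq T_q(\eps^b)$, $0\le b\le J$. Put $S^b\coloneqq g(\hat\Sigma^{-1/2}(T^b-\bar T))$, using the Moore--Penrose inverse if necessary. With $U$ uniform on $[0,1]$, set
\begin{equation}\label{eq:pvalue}
p_q^{(r)}\coloneqq\frac{\#\{b:S^b>S^0\}+U\cdot\#\{b:S^b=S^0\}}{J+1}.
\end{equation}
\end{enumerate}
By Theorem \ref{thm:exact}, the vector $p^{(r)}=(p_1^{(r)},\dots,p_r^{(r)})$ is exactly uniform on $[0,1]^r$. The Markov chain does not have to mix. Evaluating earlier stages on the stand-in lists is what makes the components independent.\\
The main condition for efficiency is
\begin{equation}\label{eq:budget}
\kappa\coloneqq\frac1n\sum_{r<m}\E\|A_r\|_F^2\to0.
\end{equation}
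For $L=o(n)$ standardised statistics, it is compatible with $\tau\to0$. It also admits entire curves. In the illness-death model, the group-specific counting and at-risk processes can be released under \eqref{eq:budget} with a uniform error of only a power of $\log n$ patients (Corollary \ref{cor:curves}). These are the processes from which Kaplan--Meier and Aalen--Johansen estimators are computed, and their sampling error is of order $\sqrt n$.\\
Theorem \ref{thm:asymptotic} identifies the limit of \eqref{eq:pvalue}, and Corollary \ref{cor:multistate} verifies its conditions for i.i.d.\ patients and a finite menu of designs. In a Markov model, \eqref{eq:pvalue} with the stratified scores differs by $o_{\Prob}(1)$ from the $\chi^2_d$ $p$-value of \cite{Danzer}. For a general process, the ordinary log-rank scores may be used. If the reported statistics become dense, the reference lists in effect subtract from each score its conditional expectation given the patient's interim record. This conditional expectation is never estimated.

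\section{Group sequential and adaptive designs}\label{sec:designs}
Take any combination test for $m$ independent uniform $p$-values \cite{WB}. Let $\mathcal R_r\subset[0,1]^r$ be the set on which it rejects exactly at stage $r$, so that the volumes of these sets add up to $\alpha$. We reject at the first analysis $r$ with $p^{(r)}\in\mathcal R_r$. The auxiliary lists and the $p$-values stay with the independent statistician, who announces only whether the trial stops. The type I error is then at most $\alpha$.\\
For two stages, the stand-in list $\eps^{[1]}$ and hence $p_1^{(2)}$ can already be computed at the interim analysis. Using $p_1^{(2)}$ for the interim decision, as in Section \ref{sec:example}, gives the level $\alpha$ exactly. For any $m$, under the conditions of Theorem \ref{thm:asymptotic}, recomputing an earlier $p$-value changes it only by $o_{\Prob}(1)$.

\section{Limits of unblinding}\label{sec:limits}
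We now allow any report $W$ generated from $\eps$ by a Markov kernel, and any test. As a benchmark, consider $n$ patients at risk whose interim records are fixed and pairwise distinct, for example through their times of progression. Let $D_i$ indicate death during the second stage. Under the null hypothesis, the $D_i$ are independent Bernoulli$(\zeta_i)$ variables, independent of $(\eps,W)$. Without a model for prognosis, $\zeta\in[0,1]^n$ is unrestricted.\\
Fix a second-stage level $\alpha_2\in(0,1/2)$ and put $z\coloneqq\Phi^{-1}(1-\alpha_2)$. For a test $\varphi(\eps,W,D)\in[0,1]$, define
\begin{equation*}
\Delta(\varphi)\coloneqq\sup_\zeta\E_\zeta\big(\E_\zeta[\varphi\mid W]-\alpha_2\big)_+.
\end{equation*}
This is the worst-case inflation if the committee, having seen $W$, may choose between $\varphi$ and an exact level-$\alpha_2$ test on a new cohort.\\
Let $\Prob_0$ be the null law with $\zeta_i\equiv\zeta_0\in(0,1)$, and let $\eta_i$ be the standardised version of $D_i$. For fixed $\delta>0$, the alternative has density $\prod_i(1+\delta\eps_i\eta_i/\sqrt n)$ with respect to $\Prob_0$. Thus the two death probabilities differ by order $n^{-1/2}$. The most powerful level-$\alpha_2$ test of $\Prob_0$ has limiting power $\Phi(\delta-z)$. We call a sequence of reports \emph{lossless} if tests with $\Delta\to0$ attain this power.\\
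Let $\eps'$ be a conditionally independent copy of $\eps$ given $W$, and define the overlap
\begin{equation*}
\Omega_n\coloneqq n^{-1}\langle\eps,\eps'\rangle.
\end{equation*}
By Theorem \ref{thm:lossless}, reports are lossless if and only if $\Omega_n\toP0$. This holds for every report of $o(n)$ bits. If $\Omega_n$ tends to a constant $\omega$, the best limiting power is
\begin{equation*}
\Phi\big(\delta\sqrt{1-\omega}-z\big).
\end{equation*}
Releasing the labels gives $\omega=1$, and the best power equals the level.\\
For a family $\mathcal V_n$ of unit vectors in $\mathbb R^n$, the comparisons $\langle v,\eps\rangle$ have variance one. Theorem \ref{thm:dimension} shows that lossless reports can determine them with uniformly vanishing mean squared error if and only if $\mathcal V_n$ is uniformly close to a subspace of dimension $o(n)$. Whenever some report achieves this, a Gaussian report satisfying \eqref{eq:budget} does. In this sense, nothing is lost by the restriction to \ref{F3}.\\
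Finally, $\E\Omega_n$ is the variance of $\E_0[n^{-1/2}\langle\eps,\eta\rangle\mid W,D]$, the part of the second-stage statistic that conditioning removes. Hence $n\E\Omega_n$ measures the loss in numbers of patients. By Theorem \ref{thm:price}, releasing $L$ orthogonal comparisons with mean squared error $s$ costs at least $(1-s)L$ patients. Gaussian noise attains this bound asymptotically when the largest leverage tends to zero. An accurately released statistic therefore costs about one patient.

\section{Discussion}
For the joint hypothesis, the Markov assumption in \cite{Danzer} can be replaced by a rule on how interim results are communicated, and the test then becomes exact. The obstacle of \cite{Bauer} depends on how finely the allocation is revealed: almost exact curves leave the second stage intact, whereas individual labels do not. The latter statement concerns validity uniformly over disease processes. It does not exclude asymptotic validity within a model or for each fixed law.\\
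Some restrictions remain. The committee must have no other access to the allocation of patients at risk. Hypothesis \eqref{eq:null} covers everything the committee sees, including dropout and any safety data, so rejection does not by itself establish an effect on OS. We have not treated equality of the OS distributions in the presence of an effect on progression, blocked randomisation, or changes of the allocation ratio. The decision depends on auxiliary random numbers, which should be fixed in advance and concealed like the randomisation list. Our power results are asymptotic, and we have not studied the choice of $\tau$ in small trials by simulation.

\section*{Appendix}

\subsection*{A.1 Proofs of main results}
Throughout this part, \ref{F1}--\ref{F3} hold with $\G_0$ independent of $\eps$. We begin with a standard property of Gibbs sweeps.

\begin{lemma}\label{lemma:sweep}
Let $K$ and $K^-$ be the transition kernels of the forward and the backward sweep for $\nu=\nu_q$. For $x,y$ in the support of $\nu$,
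\begin{equation*}
\nu(x)K(x,y)=\nu(y)K^-(y,x).
\end{equation*}
If a sweep starts from a list with law $\nu$, every intermediate list has law $\nu$.
\end{lemma}
\begin{proof}
Put $w^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$. With products over $i\notin I_q$,
\begin{equation*}
\frac{K(x,y)}{K^-(y,x)}=\prod_i\frac{\nu(y_i\mid y_{<i},x_{>i})}{\nu(x_i\mid y_{<i},x_{>i})}=\prod_i\frac{\nu(w^i)}{\nu(w^{i-1})}=\frac{\nu(y)}{\nu(x)}.
\end{equation*}
The second claim holds because redrawing one coordinate from its conditional law preserves $\nu$.
\end{proof}

\begin{thm}\label{thm:exact}
For all $n$, $J$ and $r\le m$, the variables $p_1^{(r)},\dots,p_r^{(r)}$ are independent and uniform on $[0,1]$, and $p_r^{(r)}$ is independent of $\G_{r-1}$. The design of Section \ref{sec:designs} has type I error at most $\alpha$.
\end{thm}
\begin{proof}
We show by downward induction that
\begin{equation}\label{eq:standin}
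\eps^{[q]}\text{ has law }\nu_q\text{ given }\G_q.
\end{equation}
For $q=r$ this is \eqref{eq:posterior}. If it holds for $q$, the law of $\eps^{[q]}$ given $\G_{q-1}$ is $\E[\nu_q\mid\G_{q-1}]=\nu_{q-1}$. The kernels for $\nu_{q-1}$ are $\G_{q-1}$-measurable. By Lemma \ref{lemma:sweep}, the pair $(\eps^{[q]},\eps^{[q-1]})$ therefore has the conditional law
\begin{equation*}
\nu_{q-1}(x)K(x,y)=\nu_{q-1}(y)K^-(y,x).
\end{equation*}
This proves \eqref{eq:standin} for $q-1$. It also shows that, given $\G_{q-1}$ and $\eps^{[q-1]}$, the lists $\eps^0,\dots,\eps^J$ are i.i.d.\ with law $K^-(\eps^{[q-1]},\cdot)$.\\
The map $T_q$ is $\G_{q-1}$-measurable, and $\bar T$ and $\hat\Sigma$ are symmetric in the lists. Hence $S^0,\dots,S^J$ are conditionally exchangeable, and the randomised rank $p_q^{(r)}$ is uniform and independent of $(\G_{q-1},\eps^{[q-1]})$. The variables $p_1^{(r)},\dots,p_{q-1}^{(r)}$ are determined by $\G_{q-1}$, $\eps^{[q-1]}$ and fresh random numbers. They are thus jointly independent of $p_q^{(r)}$, which proves the first claim.\\
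For the level, let the trial run through all stages as if no rejection were ever announced, with zero scores after a stop for futility. This trial satisfies \ref{F1}--\ref{F3} and agrees with the actual one until the latter stops. The rejection probability is therefore at most $\sum_r\Prob[p^{(r)}\in\mathcal R_r]=\alpha$.
\end{proof}

Let $a_{s,i}$ be the $i$th column of $A_s$. Inserting $W_s=A_s\eps+\xi_s$ into \eqref{eq:posterior} gives, for $i\notin I_q$,
\begin{equation}\label{eq:field}
\operatorname{logit}\nu_q(e^+\mid\eps_{-i})=\operatorname{logit}\pi+\ell_i,\qquad
\ell_i\coloneqq\sum_{s\le q}\Big(\sqrt\gamma\,a_{s,i}^T\xi_s\pm\frac\gamma2|a_{s,i}|^2\Big),
\end{equation}
where $\eps_{-i}$ is the list without its $i$th label and the sign is that of $\eps_i$.\\
We now let $n\to\infty$ and $J\to\infty$, with $m$, $d$ and $\pi$ fixed. The function $g$ is continuous, and the distribution function $G$ of $g$ under the standard normal law on $\mathbb R^d$ is assumed to be continuous.

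\begin{thm}\label{thm:asymptotic}
Assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Condition \eqref{eq:budget} holds.
\item\label{A2} For each $q<m$ there is a $\G_q$-measurable $\hat T_q$ with $T_q(\eps)-\hat T_q\toP0$.
\item\label{A3} For each $q\le m$ there are $\G_{q-1}$-measurable vectors $B_q$ and $\eta_{q,i}$ such that
\begin{equation*}
T_q(e)=B_q+u_q(e)+\rho_q(e),\qquad u_q(e)\coloneqq n^{-1/2}\sum_ie_i\eta_{q,i},\qquad\int|\rho_q|^2\,d\nu_{q-1}\toP0.
\end{equation*}
\item\label{A4} There are constants $c,C>0$ such that $|\eta_{q,i}|\le C\,\mathbf 1\{i\notin I_{q-1}\}$ and, with probability tending to one, all eigenvalues of $V_q\coloneqq n^{-1}\sum_i\eta_{q,i}\eta_{q,i}^T$ are at least $c$. Moreover, $\nu_{q-1}$ is measurable with respect to some $\mathcal H_{q-1}\subset\G_{q-1}$ with $\E[\eta_{q,i}^T\eta_{q,j}\mid\mathcal H_{q-1}]=0$ for $i\ne j$.
\end{enumerate}
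Put $p_q^*\coloneqq1-G\big(g(V_q^{-1/2}u_q(\eps))\big)$. Then
\begin{equation*}
p_q^{(r)}-p_q^*\toP0\qquad\text{for all }q\le r\le m.
\end{equation*}
If the sets $\mathcal R_r$ have boundaries of volume zero, the decisions based on $p^{(r)}$ and on $(p_1^*,\dots,p_r^*)$ agree with probability tending to one. Both conclusions persist under contiguous alternatives.
\end{thm}
\begin{proof}
Fix $q\le r$. We drop the index $q$ and write $\nu,\G,\mathcal H,I$ for the objects with index $q-1$.

\emph{Step 1: coupling with fresh lists.} For $b\ge1$, generate $\eps^b$ from independent uniform variables $U_i^b$, choosing $e^+$ if $U_i^b$ is at most the current conditional probability of $e^+$. Put $\tilde\eps_i^b=e^+$ if $U_i^b\le\pi$, and $\tilde\eps_i^b=e^-$ otherwise. The lists $\tilde\eps^b$ are i.i.d.\ with law $\nu_0$ and independent of $\G$.\\
By \eqref{eq:standin} and Lemma \ref{lemma:sweep}, the list present just before label $i$ is redrawn has law $\nu$ given $\G$, as does $\eps$. The logistic function is $1/4$-Lipschitz, so \eqref{eq:field} yields
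\begin{equation*}
\Prob[\eps_i^b\ne\tilde\eps_i^b,\ i\notin I]=\E\big[\mathbf 1\{i\notin I\}\,|\nu(e^+\mid\eps_{-i})-\pi|\big]\le\tfrac14\E|\ell_i|.
\end{equation*}
The terms $a_{s,i}^T\xi_s$ are martingale differences in $s$ with second moments $\E|a_{s,i}|^2$. Hence $n^{-1}\sum_i\E|\ell_i|\le\sqrt{\gamma\kappa}+\gamma\kappa/2$.\\
The law of $(\eps^b,\tilde\eps^b)$ given $\G$ is a function of $\nu$ and thus $\mathcal H$-measurable. Conditioning first on $\G$ and then on $\mathcal H$, the mixed terms in the following square vanish by \ref{A4}:
\begin{equation*}
\E|u(\eps^b)-u(\tilde\eps^b)|^2=\frac1n\sum_i\E\big[(\eps_i^b-\tilde\eps_i^b)^2|\eta_i|^2\big]\le\frac{\gamma C^2}4\Big(\sqrt{\gamma\kappa}+\frac{\gamma\kappa}2\Big)\to0.
\end{equation*}
Every $\eps^b$, including $\eps^0$, has law $\nu$ given $\G$. Together with \ref{A3} and the conditional Markov inequality, we obtain
\begin{equation}\label{eq:close}
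\frac1J\sum_{b=1}^J|T^b-B-u(\tilde\eps^b)|^2\toP0,\qquad T^0-B-u(\eps^0)\toP0.
\end{equation}
Also, $u(\eps^0)$ has the same law as $u(\eps^1)$ and is therefore bounded in $L^2$.

\emph{Step 2: the reference distribution.} We work on the event that the eigenvalues of $V$ lie in $[c,C^2]$. Given $\G$, the vectors $V^{-1/2}u(\tilde\eps^b)$ are i.i.d.\ with mean zero and identity covariance. Each is a sum of independent terms bounded by $C\sqrt{\gamma/(cn)}$, so its fourth moment is bounded. By the Lindeberg theorem and Chebyshev's inequality, their empirical distribution converges in probability to the standard normal law, together with its first two moments. By \eqref{eq:close}, the same holds for $V^{-1/2}(T^b-B)$, $0\le b\le J$.\\
It follows that $\bar T-B\toP0$ and $\hat\Sigma^{-1/2}V^{1/2}\toP\Id$. The empirical distribution function $\hat G$ of the $S^b$ thus converges to $G$, and it does so uniformly because $G$ is continuous. Since $p_q^{(r)}$ lies between $1-\hat G(S^0)$ and $1-\hat G(S^0-)$, tightness of $u(\eps^0)$ and continuity of $g$ give
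\begin{equation*}
p_q^{(r)}=1-G\big(g(V^{-1/2}u(\eps^0))\big)+o_{\Prob}(1).
\end{equation*}

\emph{Step 3: removing the stand-in list.} If $q=r$, then $\eps^0=\eps$. If $q<r$, both lists have law $\nu_q$ given $\G_q$ by \eqref{eq:standin}. Hence \ref{A2} also holds with $\eps^0$ in place of $\eps$, and $T(\eps^0)-T(\eps)\toP0$. By \ref{A3}, $u(\eps^0)-u(\eps)\toP0$, which proves the first claim.\\
As $p^{(r)}$ is uniform, the probability that it lies within a given distance of the boundary of $\mathcal R_r$ tends to zero with that distance. This gives the second claim. Contiguity preserves convergence in probability to zero.
\end{proof}

We apply this result to the scores \eqref{eq:scores} in the following setting.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} The tuples $O_i=(R_i,\tilde C_i,X_i)$ are i.i.d.\ with a fixed law and independent of $\eps$. The process $X$ is c\`adl\`ag with finitely many states, starts outside $E_1,\dots,E_d$, and is independent of $(R,\tilde C)$.
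\item\label{S2} Designs belong to a fixed finite set $\Theta$, which includes the empty design $\theta_0$. A design $\theta$ specifies a follow-up time $c^\theta(R,\tilde C)\le t_{\max}$ and a record $H^\theta$. The record consists of $c^\theta$, the path of $X$ on $[0,c^\theta]$ and possibly further functions of $(R,\tilde C)$. The design $\theta_1$ is fixed. The design $\theta_{r+1}$ is an arbitrary function of the records $H_i^{\theta_r}$, the releases so far and independent private randomness, subject to $c^{\theta_{r+1}}\ge c^{\theta_r}$ and to $H^{\theta_{r+1}}$ determining $H^{\theta_r}$. The set $I_r$ is empty or consists of the patients for whom all $d$ events have been observed.
\item\label{S3} The matrix $A_r$ is determined by the information available to the committee at analysis $r$. It contains the $d$ rows $(\tau\sqrt n)^{-1}(v_{r,i})_i$ and the $L\ge0$ rows $(\tau\sqrt n)^{-1}(\phi_k(H_i^{\theta_r}))_i$, $k\le L$, for a fixed sequence of functions with $|\phi_k|\le1$. Here $\tau\to0$ and $(L+1)/(n\tau^2)\to0$. Any further rows have total expected squared norm $o(n)$.
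\end{enumerate}
We distinguish two cases.
\begin{enumerate}[label=(\alph*)]
\item The residuals are stratified as in \eqref{eq:residual}, and $X$ is Markovian with intensities integrable on $[0,t_{\max}]$.
\item The residuals are those of the ordinary log-rank statistics, and $X$ need not be Markovian. The marginal cumulative hazards of the endpoints are continuous and finite on $[0,t_{\max}]$. Further, $L\to\infty$, and the span of the $\phi_k$ is dense in $L^2$ for the law of each $H^\theta$.
\end{enumerate}
In (b), the indicators of a countable algebra generating the $\sigma$-algebra of the records serve for every law. Let $M_i(\theta)\in\mathbb R^d$ be the vector of residuals under design $\theta$, with the Nelson--Aalen increments replaced by the true transition hazards in case (a) and the true marginal hazards in case (b). For successive designs $\theta,\theta'$, put
\begin{equation*}
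f(O_i)\coloneqq\gamma^{-1/2}\big(M_i(\theta')-M_i(\theta)\big),\qquad\mu(H_i^\theta)\coloneqq\E[f(O_i)\mid H_i^\theta].
\end{equation*}

\begin{cor}\label{cor:multistate}
Assume \ref{S1}--\ref{S3} and (a) or (b), and let $f-\mu$ have a non-singular covariance matrix for every admissible pair $(\theta,\theta')$. Then \ref{A1}--\ref{A4} hold with $\eta_{r,i}=f(O_i)-\mu(H_i^\theta)$, evaluated at $(\theta,\theta')=(\theta_{r-1},\theta_r)$.\\
In case (a), $\mu=0$. For $g(x)=|x|^2$, the value $p_q^{(r)}$ then differs by $o_{\Prob}(1)$ from the $\chi_d^2$ $p$-value of \cite{Danzer} for stage $q$, computed with any covariance estimator that is consistent for each fixed pair of designs. This also holds under contiguous alternatives.
\end{cor}
\begin{proof}
Fix a design and an endpoint. For each stratum $j$, let $Y_i^j$ be the at-risk indicator, $\Lambda^j$ the true cumulative hazard of the endpoint, and $M^j$ the compensated counting process summed over all patients. In case (b) there is one stratum, and we use the filtration of that endpoint and the follow-up times. The $M^j$ are orthogonal martingales in trial time with $d\langle M^j\rangle=Y^jd\Lambda^j$. For this endpoint we therefore have
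\begin{equation}\label{eq:residualerror}
\hat M_i-M_i=-\sum_j\int\frac{Y_i^j}{Y^j}\,dM^j,\qquad\sum_i\E(\hat M_i-M_i)^2\le\sum_j\Lambda^j(t_{\max}).
\end{equation}
The functions $f$ are bounded and $\Theta$ is finite. Hence $n^{-1}\sum_i\E|v_{r,i}|^2$ is bounded, and \ref{S3} gives \ref{A1}. Multiplying the corresponding $d$ entries of $W_r$ by $\tau$ gives $T_r(\eps)$ plus noise of variance $\tau^2$ in each component. This proves \ref{A2}.

Let $B_r$ be the conditional expectation of $n^{-1/2}\sum_i\eps_i\mu(H_i)$ given $\G_{r-1}$, for the pair of designs actually chosen. Then $\rho_r=\rho'+\rho''$, where
\begin{equation*}
\rho'(e)=n^{-1/2}\sum_ie_i\big(v_{r,i}-f(O_i)\big),\qquad\rho''(e)=n^{-1/2}\sum_ie_i\mu(H_i)-B_r.
\end{equation*}
For a fixed pair of designs, the coefficients in $\rho'$ are independent of $\eps$. Summing over all pairs and using \eqref{eq:residualerror} gives $\E|\rho'(\eps)|^2=O(1/n)$.\\
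In case (a), $\mu=0$ by the martingale property with respect to the full history, and so $\rho''=0$. The same is true for $r=1$ in case (b). Otherwise, fix $\beta>0$ and choose for each pair a finite sum $\psi=\sum_kb_k\phi_k$ with $\E|\mu-\psi|^2\le\beta$. For large $n$, on the event that this pair is chosen, $W_{r-1}$ determines
\begin{equation*}
n^{-1/2}\sum_i\eps_i\psi(H_i^\theta)+\tau\sum_kb_k\xi_{r-1,k},
\end{equation*}
where $\xi_{r-1,k}$ is the noise in the row of $\phi_k$. Since $B_r$ is the best $\G_{r-1}$-measurable predictor, $\limsup\E|\rho''(\eps)|^2\le|\Theta|^2\beta$. As $\beta$ is arbitrary, \ref{A3} follows.

Let $\mathcal H_{r-1}$ be generated by the records and releases up to analysis $r-1$ and the private randomness. It determines $\nu_{r-1}$ and $\theta_r$. Consider the event that $\theta_1,\dots,\theta_r$ take given values, with $\theta_{r-1}=\theta$. This event, and on it all generators of $\mathcal H_{r-1}$, are functions of $(H_i^\theta)_i$, $\eps$, the noise vectors and the private randomness. Given these variables, the $O_i$ are independent with laws $\Prob[\,\cdot\mid H_i^\theta]$. The mixed moments in \ref{A4} therefore vanish. The $\eta_{r,i}$ are bounded and vanish on $I_{r-1}$. The law of large numbers, applied to each pair of designs, shows that $V_r$ is asymptotically the covariance matrix of $f-\mu$ for the chosen pair. This proves \ref{A4}.

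In case (a) we have $B_r=0$. The statistic of \cite{Danzer} is the quadratic form of $T_r(\eps)$ in the inverse of its estimated covariance, and hence equals $|V_r^{-1/2}u_r(\eps)|^2+o_{\Prob}(1)$. Theorem \ref{thm:asymptotic} completes the proof.
\end{proof}

The further rows in \ref{S3} can carry entire curves. We use the dyadic mechanism of \cite{Dwork, Chan}.

\begin{cor}\label{cor:curves}
Let each interim record be a point of $\mathbb R^{d_0}$, with $d_0$ fixed. There is a matrix $A$, computed from these records, with $\|A\|_F^2\le n/\log_2n$ and the following property. The records and $A\eps+\xi$ determine the numbers of patients of each group in all lower orthants, with a maximal error of order $O_{\Prob}((\log n)^{d_0+1})$. The bound holds whatever the joint law of labels and records.
\end{cor}
\begin{proof}
Put $w=\lceil\log_2n\rceil+1$ and rank the patients in each coordinate, breaking ties by their index. Every rank lies in $w$ dyadic intervals of $\{1,\dots,2^{w-1}\}$, and every initial segment is a disjoint union of at most $w$ such intervals. Let the rows of $A$ be the indicators of all products of dyadic intervals, divided by $\sigma=w^{(d_0+1)/2}$. Then $\|A\|_F^2=nw^{d_0}/\sigma^2=n/w$.\\
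The sum of the $\eps_i$ over an orthant is recovered from at most $w^{d_0}$ entries of the report, with a centred normal error of variance at most $w^{2d_0+1}$. There are at most $(n+1)^{d_0}$ products of initial segments, so the Gaussian tail bound gives a maximal error $O_{\Prob}(w^{d_0+1})$. Group counts follow from $Z_i=\pi+\gamma^{-1/2}\eps_i$.
\end{proof}

In the illness-death model, one may take as coordinates the two observed times and the indicators of progression and death. The counting and at-risk processes are then signed sums of boundedly many orthant counts.

\subsection*{A.2 Proofs for the limits of unblinding}
We use the benchmark model of Section \ref{sec:limits} and write $\bar\eps\coloneqq\E[\eps\mid W]$. Studying a randomisation distribution through two independent copies goes back to \cite{Hoeffding}. Part (c) below uses the information argument of \cite{Russo}.

\begin{thm}\label{thm:lossless}
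For any sequence of reports, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $\Omega_n\toP\omega$ for a constant $\omega$, every sequence of tests with $\Delta\to0$ has asymptotic power at most $\Phi(\delta\sqrt{1-\omega}-z)$. Tests with $\Delta=0$ attain this bound.
\item The reports are lossless if and only if $\Omega_n\toP0$.
\item With $I(\eps;W)$ denoting mutual information, $\E\Omega_n^2\le\gamma^2(I(\eps;W)+1)/n$. In particular, reports with $e^{o(n)}$ possible values are lossless.
\end{enumerate}
\end{thm}
\begin{proof}
Taking $\zeta\in\{0,1\}^n$ in the definition of $\Delta$ and averaging over the $\Prob_0$-law of $D$ gives
\begin{equation}\label{eq:conditional}
\E_0\big(\E_0[\varphi\mid W,D]-\alpha_2\big)_+\le\Delta(\varphi).
\end{equation}
Conversely, $\E_0[\varphi\mid W,D]\le\alpha_2$ implies $\Delta(\varphi)=0$. Put
\begin{equation*}
T=n^{-1/2}\langle\eps,\eta\rangle,\qquad T'=n^{-1/2}\langle\eps',\eta\rangle,\qquad B=n^{-1/2}\langle\bar\eps,\eta\rangle.
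\end{equation*}
Under $\Prob_0$, the $\eta_i$ are i.i.d., bounded and independent of the three coefficient vectors, whose entries are bounded by $\sqrt\gamma$. The three variables are therefore uniformly sub-Gaussian. By the Lindeberg theorem, their conditional law given the coefficients is uniformly approximated by the centred normal law whose covariance is $1/n$ times the Gram matrix of the coefficient vectors.\\
A Taylor expansion shows that the likelihood ratio differs by $o_{\Prob}(1)$ from $\mathcal L\coloneqq\exp(\delta T-\delta^2/2)$. Both are bounded in $L^2$. Hence the power of any test is $\E_0[\varphi\mathcal L]+o(1)$.

(a) As $|\Omega_n|\le\gamma$, it converges in $L^1$. Conditioning on $(W,\eps)$ and on $W$ shows that $n^{-1}\langle\eps,\bar\eps\rangle$ and $n^{-1}|\bar\eps|^2$ tend to $\omega$. Also $n^{-1}|\eps|^2\to1$, so $\omega\in[0,1]$. Put $\sigma=\sqrt{1-\omega}$. Then $(B,T-B,T'-B)$ converges to independent centred normal variables with variances $\omega,\sigma^2,\sigma^2$.\\
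The variable $k=\exp(\delta(B+\sigma z)-\delta^2/2)$ is a function of $(W,D)$. By \eqref{eq:conditional} and the Cauchy--Schwarz inequality,
\begin{equation*}
\E_0[\varphi\mathcal L]\le\E_0(\mathcal L-k)_++\E_0[\varphi k]\le\E_0(\mathcal L-k)_++\alpha_2\E_0k+\big(\Delta(\varphi)\,\E_0k^2\big)^{1/2}.
\end{equation*}
For $\sigma>0$, the event $\{\mathcal L>k\}=\{T-B>\sigma z\}$ has limiting probability $\alpha_2$ and is asymptotically independent of $k$. The right-hand side thus has the same limit as $\E_0[\mathcal L\,\mathbf 1\{T-B>\sigma z\}]$, namely $\Phi(\delta\sigma-z)$. For $\sigma=0$ it tends to $\alpha_2$, which the constant test attains.\\
For $\sigma>0$, take the test that rejects for large $T$ and has exact level $\alpha_2$ given $(W,D)$. Put $F(x)=\Prob_0[T-B\le x\mid W,D]$. Then $\E_0F(x)\to\Phi(x/\sigma)$ and
\begin{equation*}
\E_0F(x)^2=\Prob_0[T-B\le x,\ T'-B\le x]\to\Phi(x/\sigma)^2.
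\end{equation*}
Hence $F(x)\toP\Phi(x/\sigma)$, the critical value is $B+\sigma z+o_{\Prob}(1)$, and the bound is attained.

(b) Sufficiency is the case $\omega=0$ of (a). For necessity, let $\varphi$ have $\Delta\to0$ and limiting power $\Phi(\delta-z)$. Put $\varphi^*=\mathbf 1\{T>z\}$ and $k_0=\exp(\delta z-\delta^2/2)$. Both tests have the same limiting power, while $\E_0\varphi\le\alpha_2+\Delta(\varphi)$ and $\E_0\varphi^*\to\alpha_2$. Therefore
\begin{equation*}
\E_0\big[|\varphi^*-\varphi|\,|\mathcal L-k_0|\big]=\E_0\big[(\varphi^*-\varphi)(\mathcal L-k_0)\big]\le o(1).
\end{equation*}
As $\mathcal L$ has a continuous limit law, $\E_0|\varphi^*-\varphi|\to0$. By \eqref{eq:conditional}, $\Psi=\Prob_0[T>z\mid W,D]$ satisfies $\E_0(\Psi-\alpha_2)_+\to0$. Since $\E_0\Psi\to\alpha_2$, it follows that $\Psi\to\alpha_2$ in $L^1$, and so
\begin{equation}\label{eq:pair}
\Prob_0[T>z,\ T'>z]=\E_0\Psi^2\to\alpha_2^2.
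\end{equation}
Take any subsequence along which $\Omega_n$ converges in law. Its limit $\Omega$ satisfies $|\Omega|\le1$. Let $c_j$ be the coefficients of $\mathbf 1\{x>z\}$ in the orthonormal Hermite basis. By the conditional normal approximation and Mehler's formula, the left-hand side of \eqref{eq:pair} converges to $\sum_{j\ge0}c_j^2\,\E\Omega^j$. Here $c_0=\alpha_2$ and $c_2=z\Phi'(z)/\sqrt2\ne0$. All moments of $\Omega$ are non-negative, because
\begin{equation*}
\E\Omega_n^j=n^{-j}\,\E\big|\E[\eps^{\otimes j}\mid W]\big|^2\ge0.
\end{equation*}
Thus \eqref{eq:pair} forces $\E\Omega^2=0$. As the subsequence was arbitrary, $\Omega_n\toP0$.

(c) We have $I(\eps;W,\eps')=I(\eps;W)$. Under the product of the laws of $\eps$ and $(W,\eps')$, Hoeffding's lemma shows that $\langle\eps,\eps'\rangle$ is sub-Gaussian with variance proxy $n\gamma^2/4$. Under this product law, $\exp(\langle\eps,\eps'\rangle^2/(n\gamma^2))$ therefore has expectation at most $\sqrt2$. The variational inequality for relative entropy gives $n\E\Omega_n^2/\gamma^2\le I(\eps;W)+\log\sqrt2$.
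\end{proof}

For a non-empty family $\mathcal V_n$ of unit vectors, define the error of a report by
\begin{equation*}
\operatorname{err}(W)\coloneqq\sup_{v\in\mathcal V_n}\E\Var(\langle v,\eps\rangle\mid W).
\end{equation*}
The matrix $\Gamma\coloneqq\E[\bar\eps\bar\eps^T]$ has its eigenvalues in $[0,1]$ and satisfies
\begin{equation}\label{eq:gamma}
\tr\Gamma=n\E\Omega_n,\qquad\E\Var(\langle v,\eps\rangle\mid W)=v^T(\Id-\Gamma)v.
\end{equation}

\begin{thm}\label{thm:dimension}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are lossless reports with $\operatorname{err}(W)\to0$.
\item There are subspaces $\mathcal S_n\subset\mathbb R^n$ with $\dim\mathcal S_n=o(n)$ and $\sup_{v\in\mathcal V_n}\dist(v,\mathcal S_n)\to0$.
\item There are matrices $A$ with $\|A\|_F^2=o(n)$ and vectors $b_v$ with $A^Tb_v=v$ and $\sup_{v\in\mathcal V_n}|b_v|\to0$.
\end{enumerate}
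In case (iii), the report $W=A\eps+\xi$ satisfies (i), and $b_v^TW-\langle v,\eps\rangle\sim\mathcal N(0,|b_v|^2)$ for every value of $\eps$.
\end{thm}
\begin{proof}
(i)$\Rightarrow$(ii). By Theorem \ref{thm:lossless}(b) and \eqref{eq:gamma}, $\tr\Gamma=o(n)$. Let $\mathcal S_n$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $1/2$. Then $\dim\mathcal S_n\le2\tr\Gamma$ and $\dist(v,\mathcal S_n)^2\le2\operatorname{err}(W)$.

(ii)$\Rightarrow$(iii). Let $\Pi$ be the orthogonal projection onto $\mathcal S_n$, let $k$ be its rank and let $\beta$ be the supremum of the distances. Put $\tau=((k+1)/n)^{1/4}$, $\sigma=(\beta+1/n)^{-1/2}$ and
\begin{equation*}
A=\tau^{-1}\Pi+\sigma^{-1}(\Id-\Pi),\qquad b_v=\tau\Pi v+\sigma(\Id-\Pi)v.
\end{equation*}
Then $A^Tb_v=v$, $\|A\|_F^2\le\sqrt{n(k+1)}+n\beta+1=o(n)$ and $|b_v|^2\le\tau^2+\beta\to0$.

(iii)$\Rightarrow$(i). We have $b_v^TW-\langle v,\eps\rangle=b_v^T\xi$, so $\operatorname{err}(W)\to0$. The mutual information is at most the mean relative entropy of $\mathcal N(A\eps,\Id)$ with respect to $\mathcal N(0,\Id)$, which equals $\|A\|_F^2/2$. Parts (b) and (c) of Theorem \ref{thm:lossless} complete the proof.
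\end{proof}

\begin{thm}\label{thm:price}
Let $\mathcal V_n$ consist of $L$ orthonormal vectors $v_1,\dots,v_L$ with largest leverage $h\coloneqq\max_i\sum_kv_{k,i}^2$, and let $s\in(0,1)$. There is a constant $C_\pi$ depending only on $\pi$ such that
\begin{equation*}
(1-s)L\le\inf\{n\E\Omega_n:\operatorname{err}(W)\le s\}\le(1-s)L+C_\pi s^{-2}hL.
\end{equation*}
The upper bound holds for the Gaussian report whose matrix has rows $\sqrt{1/s-1}\,v_k^T$.
\end{thm}
\begin{proof}
By \eqref{eq:gamma}, any report with $\operatorname{err}(W)\le s$ has $\tr\Gamma\ge\sum_kv_k^T\Gamma v_k\ge(1-s)L$.\\
For the Gaussian report, the best linear predictor of $\eps$ is $\hat\eps=(\Id+A^TA)^{-1}A^TW$. Its error covariance is $(\Id+A^TA)^{-1}$. Hence $\operatorname{err}(W)\le s$ and $\E|\hat\eps|^2=(1-s)L$. We compare $\bar\eps$ with $\hat\eps$ by a mean-field argument, as used for Ising models. By \eqref{eq:field},
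\begin{equation*}
\E[\eps_i\mid W,\eps_{-i}]=\sqrt\gamma\,\big(\operatorname{expit}(\operatorname{logit}\pi+\ell_i)-\pi\big)=a_i^T\xi+\varrho_i,\qquad\E\varrho_i^2\le C_\pi|a_i|^4.
\end{equation*}
For $|a_i|\le1$ the bound follows from Taylor's formula, since the logistic function $\operatorname{expit}$ has derivative $1/\gamma$ at $\operatorname{logit}\pi$ and a bounded second derivative. For $|a_i|>1$ it follows from $|\varrho_i|\le\sqrt\gamma+|a_i^T\xi|$.\\
Conditioning on $W$ and using $\E[\xi\mid W]=W-A\bar\eps$, we obtain
\begin{equation*}
\bar\eps=A^T(W-A\bar\eps)+\E[\varrho\mid W],\qquad\text{that is,}\qquad\bar\eps-\hat\eps=(\Id+A^TA)^{-1}\E[\varrho\mid W].
\end{equation*}
Thus $\E|\bar\eps-\hat\eps|^2\le C_\pi\sum_i|a_i|^4\le C_\pi s^{-2}hL$. Finally, $\hat\eps$ is also the $L^2$-projection of $\bar\eps$ onto the linear functions of $W$. Therefore
\begin{equation*}
n\E\Omega_n=\E|\bar\eps|^2=\E|\hat\eps|^2+\E|\bar\eps-\hat\eps|^2\le(1-s)L+C_\pi s^{-2}hL.\qedhere
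\end{equation*}
\end{proof}

\end{document}
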